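# Covering with Full-Length Reed–Solomon Codes over Prime Fields: Vanishing Phase Error at Rate 1/6 in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to find a Reed–Solomon (RS) codeword over a prime field $\mathbb F_p$ near a given word when errors are measured by their size modulo $p$. For every code of dimension $k>(p-1)/6$, we give a deterministic algorithm, with running time polynomial in $p$, that approximates every word to within $o(p)$ in every coordinate. For full-length codes this dimension corresponds to rate $1/6$. For $k>(p-1)/2$ the error is $O(\sqrt p)$, which is the optimal order for the full-length code of rate $1/2$.

The result has two consequences. First, character-Reed–Solomon codes over $\mathbb F_p$ with $k>(p-1)/6$ have an efficient covering algorithm whose chordal distance, on every input line, is within $o(1)$ of the best achievable by any constant-modulus vector. Second, optimal polynomial intersection with interval constraints of any fixed density can be solved perfectly by a classical algorithm for these dimensions and large $p$. For full-length codes and intervals of density $1/2$, this problem was proposed as a candidate for quantum advantage at rate $2/3$, and the best quantum guarantee known to us requires rate above $1/2$. The proof combines short codewords obtained from elliptic curves with a vector balancing theorem for incoherent tight frames.

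## I. Introduction

A code can serve as a quantizer only if a nearby codeword can be found efficiently. Riasat and Mahdavifar [1] study this covering problem for RS codes and for *character-Reed–Solomon (CRS) codes*. Over $\mathbb F_p$, a CRS code replaces each symbol $a$ of an RS codeword by $\exp(2\pi\mathrm ia/p)$ and regards the result as a line in $\mathbb C^n$. The construction is motivated by limited-feedback precoding, where constant-modulus codebooks are desirable [2].

### A. Problem Motivation

The covering algorithm of [1] rounds the input phases to field elements and then looks for an RS codeword that is close in Hamming distance. On a random input, a code of rate $R$ can match only an $R+o(1)$ fraction of the symbols, and the method does not control the others. Chordal distance, however, only requires the phases to be approximately correct. This leads to the following question.

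*At a fixed rate $R<1$, can one efficiently find a polynomial of degree less than $Rp$ whose values approximate $p$ arbitrary targets to within $o(p)$ modulo $p$?*

The same question arises in quantum computing. In *optimal polynomial intersection* (OPI) [3], one is given sets $S_j\subseteq\mathbb F_p$ of density $\rho$ and seeks a low-degree polynomial with $f(\alpha_j)\in S_j$ for as many $j$ as possible. Satisfying all constraints when the sets are intervals of equal length is the inhomogeneous short integer solution problem $\mathrm{ISIS}_\infty$ for RS codes. Chailloux and Tillich [4] proposed this problem, for full-length codes, as a candidate for quantum advantage.

### B. Related Work

Suppose that the input amplitudes are i.i.d. with mean $\mu$ and variance $\sigma^2$, independently of the phases. The upper bounds on the average covering radius in [2] and [1, Theorem 8] require $R>1/2$. As the length and the field grow, they tend to
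$$\sqrt{1-\frac{(2R-1)^2\mu^2}{\mu^2+\sigma^2}}. \tag{1}$$
For nearly constant amplitudes and $k=n-1$, the bound of [1] is within a constant factor of the random coding bound.

For OPI, the classical benchmark is interpolation, which satisfies about a $\rho+R(1-\rho)$ fraction of the constraints [3], [5], [6]. For intervals with $\rho=1/2$, the quantum algorithm of [4] finds a perfect solution at rate $2/3$; see also [5, Theorem 4]. Following further work, including [7], Sun and Wootters [6, Theorem 1.9] gave a quantum algorithm that finds a perfect solution for arbitrary sets whenever $R>1-\rho$. Kothari, O'Donnell, and Wu [8] gave classical algorithms for $\mathrm{SIS}_\infty$ with general matrices. These require the length to be at least quadratic in the redundancy, so the rate tends to one. We know of no earlier efficient algorithm, classical or quantum, that achieves error $o(p)$ at a fixed rate below one for full-length codes.

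The integer lifts of full-length RS codes are closely related to Craig's lattices [9, Ch. 8], [10]. It is classical that multiplication by a quadratic Gauss sum carries one Craig lattice to another; see [11]. Our result at rate $1/2$ is an algorithmic use of that structure. Euclidean list decoding of RS codes [12] concerns inputs promised to be very close to the code, and does not give covering guarantees.

Several ingredients of our proof are also classical. The short codewords come from Hasse invariants [13, Ch. V] and from functions counting the solutions of a polynomial equation. Counting functions of this kind appear in work on directions and on polynomials with small values [14]. We use the binary rounding scheme of Lovász, Spencer, and Vesztergombi [15], and a truncation argument in the manner of Lyubarskii and Vershynin [16]. Reducing a target with a large supply of short lattice vectors is the idea behind the iterative slicer [17], whose approximate versions are usually analyzed heuristically [18].

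### C. Our Contribution

We answer the question above for every rate $R\ge1/6$. Theorem 4 gives a deterministic polynomial-time algorithm with the following worst-case errors. It applies to any set of evaluation points in $\mathbb F_p$.

**Table I.** Error modulo $p$ achieved for every target.

| Dimension | Root-mean-square error | Maximum error |
|---|---|---|
| $k>(p-1)/6$ | $O\big(p/\sqrt{\log p}\big)$ | $O\big(p\sqrt{\log\log p/\log p}\big)$ |
| $k>(p-1)/2$ | $O(\sqrt p)$ | $O(\sqrt p)$ |
| $k>2(p-1)/3$ | $O\big(\sqrt{p/\log p}\big)$ | $O\big(\sqrt{p\log\log p/\log p}\big)$ |

The first row is the main result. The thresholds compare $k$ with $p$, so they correspond to rates $1/6$, $1/2$, and $2/3$ when the length is $p-o(p)$.

For full-length codes of rate at least $1/6$, it follows that OPI with intervals of fixed density has no superpolynomial quantum advantage (Corollary 1). On these instances our classical threshold is also lower than the quantum threshold $1-\rho$ whenever $\rho<5/6$. We make no claim about OPI with general sets.

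For CRS codes with $k>(p-1)/6$, we obtain an efficient quantizer that is optimal up to an additive $o(1)$ on every input (Theorem 5). For a fixed law of i.i.d. amplitudes, it attains the limiting average covering radius $\sigma/\sqrt{\mu^2+\sigma^2}$, in place of (1). For constant amplitudes, $n\ge p-1$, and $k>(p-1)/2$, its distortion is a vanishing fraction of the random coding bound (Corollary 2).

The difficulty at rate $1/6$ is that our short codewords have Euclidean length about $p$. This is also the length of the trivial lifts of the zero codeword, so rounding in a basis of them only guarantees error of order $p$. The gain comes from having $p^2$ nearly orthogonal codewords in dimension $p$. We show that a rounding error can be chosen so that it has a much cheaper representation in this larger family. We then round the cheaper representation and repeat.

Section II fixes notation, and Section III constructs the short codewords. Section IV develops the algorithm for RS codes. Section V treats CRS codes, and Section VI lists open problems.

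## II. Preliminaries

Throughout, $p\ge5$ is prime, $\log$ has base two, and all implied constants are absolute. Polynomial time means polynomial in $p$ and the bit length of the input.

### A. RS and CRS Codes

Fix $1\le k\le n\le p$ and distinct points $\alpha_1,\dots,\alpha_n\in\mathbb F_p$. Put $R:=k/n$, and let $\mathcal F(k,p)$ be the set of polynomials over $\mathbb F_p$ of degree less than $k$. With $\chi(a):=\exp(2\pi\mathrm ia/p)$, define
$$\mathrm{RS}(f):=(f(\alpha_j))_{j=1}^n,\qquad \mathrm{CRS}(f):=(\chi(f(\alpha_j)))_{j=1}^n.$$
The CRS code consists of the lines spanned by $\mathrm{CRS}(f)$ for $f\in\mathcal F(k,p)$. Every nontrivial character of $\mathbb F_p$ gives the same code. The chordal distance between the lines spanned by nonzero $y,c\in\mathbb C^n$ is
$$d_{\rm ch}(y,c):=\sqrt{1-\frac{|\langle y,c\rangle|^2}{\|y\|_2^2\|c\|_2^2}}.$$
It is a metric on lines, and $d_{\rm ch}(y,c)\le\|y-c\|_2/\|c\|_2$. As in [1], the *average covering radius* is the expected distance from a random input to its nearest codeword.

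### B. Reed–Solomon Lattice

For $a\in\mathbb R/p\mathbb Z$, write $|a|_p$ for the distance from $a$ to $p\mathbb Z$. Vectors in $\mathbb R^p$ are indexed by $t\in\mathbb F_p$. Define
$$\Lambda_k:=\{z\in\mathbb Z^p:\ \text{some } f\in\mathcal F(k,p)\text{ has } z(t)\equiv f(t)\!\!\pmod p\text{ for all }t\}.$$
This lattice contains the all-ones vector $\mathbf 1$. Let $H:=\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projection onto $H$. For a probability vector $\omega$, put
$$\|e\|_{\omega,r}:=\Big(\sum_t\omega_t|e(t)|^r\Big)^{1/r}.$$

### C. Character Sums and Cubic Curves

Let $\eta$ be the Legendre symbol, with $\eta(0)=0$. Let $Q$ be the matrix whose columns are $q_s(t):=\eta(t-s)$, for $s\in\mathbb F_p$. The sum $\sum_t\eta(t-s)\eta(t-s')$ equals $p-1$ if $s=s'$ and $-1$ otherwise. Hence
$$Q^{\mathsf T}Q=QQ^{\mathsf T}=p\Pi, \tag{2}$$
and $Q/\sqrt p$ restricts to an isometry of $H$.

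We use Hasse's theorem [13, Ch. V] in the following two forms, which include the singular cases [19].

- Every $g\in\mathbb F_p[X]$ of degree three satisfies $|\sum_x\eta(g(x))|\le2\sqrt p$.
- The number of $\mathbb F_p$-points on an absolutely irreducible projective plane cubic differs from $p+1$ by at most $2\sqrt p$.

## III. Short Codewords from Cubic Curves

For $a,b\in\mathbb F_p$, let $g_{a,b}(X):=X^3+aX+b$, and define the integer vectors
$$u_{a,b}(t):=\#\{x\in\mathbb F_p:g_{a,b}(x)=t\}-1,\qquad v_{a,b}(t):=\sum_{x\in\mathbb F_p}\eta\big(t-g_{a,b}(x)\big).$$
Then $u_{a,b}\in H$. Since $Q\mathbf 1=0$, we also have $v_{a,b}=Qu_{a,b}\in H$.

**Lemma 1.** *The lattice $\Lambda_k$ contains every $v_{a,b}$ if $k>(p-1)/6$, every $q_s$ if $k>(p-1)/2$, and every $u_{a,b}$ if $k>2(p-1)/3$.*

*Proof.* Write $g=g_{a,b}$. A polynomial of degree less than $p-1$ sums to zero over $\mathbb F_p$. Thus $\sum_xg(x)^j=0$ for $0\le j<(p-1)/3$. By the binomial theorem, the polynomial $\sum_x(T-g(x))^D$ has degree at most $D-(p-1)/3$ in $T$. The claims now follow from the congruences
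$$v_{a,b}(t)\equiv\sum_x(t-g(x))^{(p-1)/2},\qquad q_s(t)\equiv(t-s)^{(p-1)/2},$$
$$u_{a,b}(t)\equiv-1-\sum_x(t-g(x))^{p-1}\pmod p.\qquad\blacksquare$$

**Definition 1 (Incoherent Frame).** A family $W=(w_i)_{i\in I}$ of $p^2$ vectors in $H$ is an *incoherent frame* if:

- **(F1)** $\sum_iw_iw_i^{\mathsf T}=p\Pi$;
- **(F2)** $\|w_i\|_\infty\le2/\sqrt p$ for every $i$;
- **(F3)** for each $i$, at most three indices $j$ have $|\langle w_i,w_j\rangle|>3/\sqrt p$.

By (F2), all inner products in such a family are at most $4$ in absolute value.

**Theorem 1.** *The families $(u_{a,b}/\sqrt p)$ and $(v_{a,b}/p)$, indexed by $(a,b)\in\mathbb F_p^2$, are incoherent frames.*

*Proof.* Property (F2) follows from $-1\le u_{a,b}(t)\le2$ and from Hasse's bound $|v_{a,b}(t)|\le2\sqrt p$. The second family is the image of the first under $Q/\sqrt p$. By (2), it suffices to prove (F1) and (F3) for the first.

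Put $N_{a,b}:=u_{a,b}+\mathbf 1$. For each $t$, we have $\sum_{a,b}N_{a,b}(t)=p^2$. The equations $g_{a,b}(x)=t$ and $g_{a,b}(x')=t'$ have exactly one solution $(a,b)$ when $x\ne x'$. When $x=x'$, they have $p$ solutions if $t=t'$ and none otherwise. Therefore
$$\sum_{a,b}u_{a,b}(t)u_{a,b}(t')=p(p-1)+p^2\,1_{\{t=t'\}}-2p^2+p^2=p^2\,1_{\{t=t'\}}-p.$$
This is the $(t,t')$ entry of $p^2\Pi$, which proves (F1).

Next, $\langle u_{a,b},u_{a',b'}\rangle+p$ is the number of affine points on the projective cubic
$$X^3-Y^3+(aX-a'Y)Z^2+(b-b')Z^3=0. \tag{3}$$
Suppose that (3) is reducible over $\overline{\mathbb F}_p$. It then has a linear factor. Setting $Z=0$ shows that this factor is proportional to $Y-\zeta X-cZ$ with $\zeta^3=1$. Substitute $Y=\zeta X+c$ and $Z=1$. The coefficient of $X^2$ is $-3\zeta^2c$, so $c=0$. The remaining coefficients give $a=\zeta a'$ and $b=b'$. For fixed $(a,b)$, this allows at most three pairs $(a',b')$.

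For every other pair, (3) is absolutely irreducible and has one or three points at infinity. Hasse's theorem gives
$$|\langle u_{a,b},u_{a',b'}\rangle|\le2\sqrt p+2\le3\sqrt p.$$
Dividing by $p$ proves (F3). $\blacksquare$

## IV. Covering Using RS Codes

In this section, $W=(w_i)_{i\in I}$ is a family of at most $p^2$ vectors spanning $H$. For computational purposes, we assume that there is a scale $\nu\in\{\sqrt p,p\}$ for which every $\nu w_i$ is integral. Input vectors are rational after multiplication by $\nu$, and weights $\omega$ are rational.

We call $e'$ a *reduction* of $e\in\mathbb R^p$ if
$$e-e'\in\sum_i\mathbb Zw_i+\mathbb R\mathbf 1.$$
Progress is measured by the seminorm
$$\|e\|_W:=\min\Big\{\|x\|_1:\ \sum_ix_iw_i=\Pi e\Big\}. \tag{4}$$
This is a linear program. A basic optimal solution has at most $p$ nonzero entries and can be computed in polynomial time [20].

Under (F1), the choice $x_i=\langle e,w_i\rangle/p$ is feasible. The Cauchy–Schwarz inequality then gives
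$$\|e\|_W\le\sqrt p\,\|e\|_2. \tag{5}$$

### A. Rounding

A *signing routine with constant $A$* for a seminorm $\|\cdot\|$ takes any $M\subseteq I$ with $|M|\le p$ and returns signs $\varepsilon_l\in\{\pm1\}$ such that
$$\Big\|\sum_{l\in M}\varepsilon_lw_l\Big\|\le A\sqrt{|M|}.$$
The following lemma is the scheme of [15], arranged so that the $\ell_1$ norm of the coefficients never increases.

**Lemma 2.** *Given such a routine, there is a procedure $\mathrm{Round}(e,\|\cdot\|)$ that returns a reduction $e'$ of $e$ satisfying*
$$\|e'\|\le4A\sqrt L$$
*for every $L\ge1$ with $L\ge\min\{p,\|e\|_W\}$. It solves (4) once and calls the routine $\lceil\log p\rceil$ times.*

*Proof.* Take a basic optimal solution $x$ of (4), and discard the indices outside its support. By negating vectors, assume that $x\ge0$. Subtract the integer parts of the coefficients. This gives a reduction of $e$ with $0\le x_i<1$ and $\sum_ix_i\le L$.

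Let $J:=\lceil\log p\rceil$, and round each $x_i$ down to a multiple of $2^{-J}$. The hypothesis with $|M|=1$ gives $\|w_i\|\le A$. Hence this step changes $\sum_ix_iw_i$ by at most $p2^{-J}A\le A$ in seminorm.

For $j=J,J-1,\dots,1$, let $M$ be the set of indices for which $2^jx_i$ is odd. Obtain signs for $M$, and negate all of them if necessary so that their sum is nonpositive. Replace $x_i$ by $x_i+2^{-j}\varepsilon_i$ for $i\in M$. The coefficients become multiples of $2^{-(j-1)}$ and remain in $[0,1]$. Their sum remains at most $L$. In particular, $|M|\le2^jL$ at step $j$, and that step changes $\sum_ix_iw_i$ by at most $2^{-j/2}A\sqrt L$.

The final coefficients are integers. The difference between the sums before and after rounding is therefore a reduction of $e$. Its seminorm is at most
$$A+A\sqrt L\sum_{j\ge1}2^{-j/2}\le4A\sqrt L.\qquad\blacksquare$$

**Lemma 3.** *Suppose that $W$ satisfies (F2), and let $1\le r\le\mathrm{poly}(p)$ be an integer. Then $\|\cdot\|_{\omega,2r}$ has a deterministic polynomial-time signing routine with constant $2\sqrt{r/p}$.*

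*Proof.* Let $m=|M|$, and take independent uniform signs. Comparison with Gaussian moments gives, for every $t$,
$$\mathbb E\Big(\sum_{l\in M}\varepsilon_lw_l(t)\Big)^{2r}\le(2r-1)!!\,(4m/p)^r\le(4rm/p)^r.$$
Average with weights $\omega_t$, and fix the signs one at a time without increasing the conditional expectation. The conditional moments are computed exactly by adding one summand at a time and applying the binomial formula. $\blacksquare$

### B. Balancing an Incoherent Frame

A signed sum of $m$ frame vectors trivially has $W$-seminorm at most $m$. The next theorem improves on this as soon as $m$ exceeds a constant multiple of $p/\log p$. Put
$$K:=\lfloor\log p\rfloor,\qquad \Delta:=p/K.$$

**Theorem 2.** *There is an absolute constant $C_1\ge1$ such that, for every incoherent frame $W$, the seminorm $\|\cdot\|_W$ has a deterministic polynomial-time signing routine with constant $C_1\sqrt\Delta$.*

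*Proof.* Let $M\subseteq I$ have size $m\le p$. If $m\le\Delta$, any signs work. Assume that $m>\Delta$. Put $\kappa:=K/6$, so that $\kappa\le\Delta<m$ and $\exp(\kappa)\le p^{1/4}$. Choose $\lambda\in2^{\mathbb Z}$ with
$$\frac{\kappa p}{36m}\le\lambda^2\le\frac{\kappa p}{9m}. \tag{6}$$
For independent uniform signs, write
$$e:=\sum_{l\in M}\varepsilon_lw_l,\qquad \gamma_{ij}:=\langle w_i,w_j\rangle,\qquad s_i:=\langle e,w_i\rangle=\sum_{l\in M}\varepsilon_l\gamma_{il}.$$
By (F1), $e=p^{-1}\sum_is_iw_i$. We will replace the $s_i$ by coefficients of smaller average size that represent almost the same vector.

*Step 1: New coefficients.* Let $G$ be the set of $i\in I$ such that $|\gamma_{il}|\le3/\sqrt p$ for all $l\in M$. By (F3), $|I\setminus G|\le3m$. Also, $|s_i|\le3m/\sqrt p+12\le9\sqrt p$ for every $i$.

For $i\in G$, define the Riesz products and their normalized difference by
$$P_i^\pm:=\prod_{l\in M}(1\pm\lambda\varepsilon_l\gamma_{il}),\qquad \psi_i:=\frac{P_i^+-P_i^-}{2\lambda}.$$
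By (6), $\lambda|\gamma_{il}|\le\sqrt{\kappa/m}\le1$. Thus $P_i^\pm\ge0$, and independence gives $\mathbb EP_i^\pm=1$. Decompose
$$e=\frac1p\sum_{i\notin G}s_iw_i+\frac1p\sum_{i\in G}\psi_iw_i+h,\qquad h:=\frac1p\sum_{i\in G}(s_i-\psi_i)w_i.$$
By (5), $\|h\|_W\le\sqrt p\,\|h\|_2\le\Delta+K\|h\|_2^2$. Consequently, for every choice of signs,
$$\|e\|_W\le27\sqrt p+\Delta+\Phi,\qquad \Phi:=\frac1{2\lambda p}\sum_{i\in G}(P_i^++P_i^-)+K\|h\|_2^2. \tag{7}$$
The first term of $\Phi$ has expectation at most
$$p/\lambda\le6\sqrt{mp/\kappa}\le15\sqrt{m\Delta}. \tag{8}$$

*Step 2: Covariances of the remainder.* Define
$$c_{ij}:=\sum_{l\in M}\gamma_{il}\gamma_{jl}\quad(i,j\in I),\qquad D_{ij}:=\mathbb E[(\psi_i-s_i)(\psi_j-s_j)]\quad(i,j\in G).$$
Fix $i,j\in G$. Put $\xi_l:=\lambda^2\gamma_{il}\gamma_{jl}$ and $\Xi:=\sum_l\xi_l=\lambda^2c_{ij}$. Then $|\xi_l|\le\kappa/m\le1$ and $\sum_l|\xi_l|\le\kappa$.

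The linear part of the multilinear polynomial $\psi_i$ is $s_i$. Hence $\mathbb E[\psi_is_j]=\mathbb E[s_i\psi_j]=\mathbb E[s_is_j]=c_{ij}$. Computing $\mathbb E[\psi_i\psi_j]$ by independence gives
$$\lambda^2D_{ij}=\frac12\Big(\prod_l(1+\xi_l)-\prod_l(1-\xi_l)\Big)-\Xi. \tag{9}$$
Since $|\exp(x)-1-x|\le x^2$ for $|x|\le1$, replacing the factors one at a time yields
$$\Big|\prod_l(1\pm\xi_l)-\exp(\pm\Xi)\Big|\le\exp(\kappa)\sum_l\xi_l^2\le\exp(\kappa)\frac{\kappa^2}m.$$
Moreover, $|\sinh\Xi-\Xi|\le\exp(\kappa)\,\Xi^2$. From (6) and $m>\Delta$, we have $\lambda^2\le K^2$ and $\kappa^2/(\lambda^2m)\le6K/p\le3K^2/p$. Substitution into (9) gives
$$|D_{ij}|\le p^{1/4}K^2\big(c_{ij}^2+3/p\big). \tag{10}$$

*Step 3: Size of the remainder.* Property (F1) gives $\sum_i\gamma_{il}\gamma_{il'}=p\gamma_{ll'}$. Together with (F3), this implies
$$\sum_{i,j\in I}c_{ij}^2=p^2\sum_{l,l'\in M}\gamma_{ll'}^2\le p^2\Big(\frac{9m^2}p+48m\Big)\le57p^3. \tag{11}$$
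Now $\mathbb E\|h\|_2^2=p^{-2}\sum_{i,j\in G}\gamma_{ij}D_{ij}$. At most $3p^2$ pairs in this sum have $|\gamma_{ij}|>3/\sqrt p$. For these pairs, use (10) with $|\gamma_{ij}|\le4$ and $|c_{ij}|\le9m/p\le9$. For the others, use (10) and (11). We obtain
$$\mathbb E\|h\|_2^2\le\frac{p^{1/4}K^2}{p^2}\Big(\frac3{\sqrt p}\cdot60p^3+3p^2\cdot4\cdot82\Big)=O(p^{3/4}K^2).$$
Both $p^{3/4}K^3$ and $\sqrt p$ are $O(\Delta)$, and $\Delta\le\sqrt{m\Delta}$. By (7) and (8), any signs with $\Phi\le\mathbb E\Phi$ therefore satisfy $\|e\|_W=O(\sqrt{m\Delta})$.

*Step 4: Finding the signs.* Expanding $\|h\|_2^2$ expresses $\Phi$ as a sum of polynomially many terms of the form $\prod_{l\in M}\phi_l(\varepsilon_l)$, where each $\phi_l$ takes explicit rational values. Its expectation, conditioned on any partial assignment of signs, can thus be computed exactly in polynomial time. Fix the signs in turn without increasing this expectation. $\blacksquare$

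### C. Controlling Every Coordinate

The next lemma turns a bound on $\|e\|_W$ into a uniform bound. As in [16], it sets aside the small coordinates and repeats the procedure on the large ones.

**Lemma 4.** *Suppose that $W$ satisfies (F2) and (5). Given $e$ and an integer $j_0\ge0$ with $\min\{p,\|e\|_W\}\le4^{-j_0}p$, one can find a reduction $e^*$ of $e$ with*
$$\|e^*\|_\infty=O\big(2^{-j_0}\sqrt{j_0+1}\big),$$
*using $O(\log p)$ calls to $\mathrm{Round}$.*

*Proof.* Starting from $e_{j_0}:=e$, we construct vectors $e_j$ with $\min\{p,\|e_j\|_W\}\le4^{-j}p$.

Suppose that $4^{-j}p\ge1$. Put $r:=2j+8$ and $\tau_j:=16\sqrt r\,2^{-j}$. Lemmas 2 and 3, with uniform weights, give a reduction $e'$ of $e_j$ such that
$$\frac1p\sum_te'(t)^{2r}\le(\tau_j/2)^{2r}.$$
Write $e'=d_j+e_{j+1}$, where $d_j$ retains the coordinates of absolute value at most $\tau_j$ and $e_{j+1}$ retains the others. Then
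$$\|e_{j+1}\|_2^2\le\tau_j^{2-2r}\sum_te'(t)^{2r}\le p\tau_j^24^{-r}.$$
By (5) and the inequality $\sqrt{2j+8}\le2^{j+2}$,
$$\|e_{j+1}\|_W\le p\tau_j2^{-r}=p\sqrt{2j+8}\;2^{-3j-4}\le4^{-j-1}p.$$

Stop at the first $J\ge j_0$ with $4^{-J}p<1$. At this point (F2) gives $\|\Pi e_J\|_\infty\le2\cdot4^{-J}\sqrt p\le2^{1-J}$. The vector
$$e^*:=\sum_{j_0\le j<J}d_j+\Pi e_J$$
is a reduction of $e$. Its maximum norm is at most $\sum_{j\ge j_0}\tau_j+2^{1-j_0}$, which proves the bound. $\blacksquare$

### D. Algorithm

The algorithm first rounds repeatedly in the $W$-seminorm, which makes the residual cheap to represent. It then rounds in the norm in which the error is to be measured.

> **Algorithm 1:** Frame-cover$(W,y)$
>
> **Input:** An incoherent frame $W$, a vector $y\in\mathbb R^p$, and an error criterion $\|\cdot\|_{\omega,2}$ or $\|\cdot\|_\infty$
>
> **Output:** A reduction of $y$
>
> 1. Set $e\leftarrow y$.
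> 2. Repeat $\lceil\log K\rceil$ times: $e\leftarrow\mathrm{Round}(e,\|\cdot\|_W)$.
> 3. For the first criterion, return $\mathrm{Round}(e,\|\cdot\|_{\omega,2})$.
> 4. For the second, take the largest $j_0\ge0$ with $4^{j_0}\le K$ and $\min\{p,\|e\|_W\}\le4^{-j_0}p$. Return the vector given by Lemma 4.

**Theorem 3.** *Algorithm 1 returns a reduction $e^*$ of $y$ that satisfies, according to the chosen criterion,*
$$\|e^*\|_{\omega,2}=O\Big(\frac1{\sqrt{\log p}}\Big)\qquad\text{or}\qquad\|e^*\|_\infty=O\Big(\sqrt{\frac{\log\log p}{\log p}}\Big).$$

*Proof.* Define $L_0:=p$ and $L_{j+1}:=4C_1\sqrt{L_j\Delta}$. Each $L_j$ is at least $\Delta\ge1$. By Lemma 2 and Theorem 2, the residual after $j\ge1$ iterations of Step 2 satisfies $\|e\|_W\le L_j$.

The arithmetic–geometric mean inequality gives $L_{j+1}\le L_j/2+8C_1^2\Delta$. Hence $L_j\le2^{-j}p+16C_1^2\Delta$, and at the end of Step 2,
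$$\|e\|_W\le17C_1^2\Delta. \tag{12}$$

In Step 3, Lemmas 2 and 3 give error at most $8\sqrt{17C_1^2\Delta/p}=O(K^{-1/2})$. In Step 4, (12) and the choice of $j_0$ give $4^{j_0}=\Theta(K)$. Lemma 4 then gives the second bound. $\blacksquare$

### E. Complexity Analysis

Algorithm 1 and the procedure of Lemma 4 each make $O(\log p)$ calls to $\mathrm{Round}$. A call solves one linear program with $O(p^2)$ variables and makes $O(\log p)$ calls to a signing routine. The moments used in Lemma 4 have order $O(\log p)$.

All computations are exact. The vectors are rational after multiplication by $\nu$, and their inner products are rational because $\nu^2$ is an integer. A call to $\mathrm{Round}$ replaces $\nu e$ by $\Pi(\nu e)$ minus an integer vector, so it multiplies a common denominator by at most $p$. Its output is a combination of at most $p$ vectors of $W$ with coefficients in $[-1,1]$. Bit lengths therefore stay polynomial, and both procedures run in deterministic polynomial time.

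### F. Error Bounds for RS Codes

**Theorem 4.** *Let $p\ge5$ be prime, let $\alpha_1,\dots,\alpha_n\in\mathbb F_p$ be distinct, and let $k\le n$ satisfy the condition in a row of Table I. Given $y\in\mathbb Q^n$ and a rational probability vector $\omega$, one can find in deterministic polynomial time polynomials $f_1,f_2\in\mathcal F(k,p)$ for which*
$$\Big(\sum_{j=1}^n\omega_j\,|f_1(\alpha_j)-y_j|_p^2\Big)^{1/2}\qquad\text{and}\qquad\max_j|f_2(\alpha_j)-y_j|_p$$
*satisfy, respectively, the two bounds in that row.*

*Proof.* Extend $y$ and $\omega$ by zeros to all of $\mathbb F_p$.

For the first row, take $W=(v_{a,b}/p)$ and $\nu=p$. For the third, take $W=(u_{a,b}/\sqrt p)$ and $\nu=\sqrt p$. In both cases Theorem 1 allows us to apply Algorithm 1 to $y/\nu$.

For the second row, take $W=(q_s/\sqrt p)$ and $\nu=\sqrt p$. This family satisfies (F2). By (2), its $p$ vectors satisfy $\sum_sw_sw_s^{\mathsf T}=\Pi$, so the coefficients $\langle e,w_s\rangle$ establish (5). Lemma 4 with $j_0=0$ gives a reduction of $y/\nu$ with maximum norm $O(1)$.

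In each case, keeping track of the coefficients gives
$$y=\nu e^*+z+c\mathbf 1,$$
where $z\in\Lambda_k$ by Lemma 1. Let $c'$ be an integer nearest to $c$. Then $z+c'\mathbf 1\in\Lambda_k$, and interpolation recovers its polynomial. The error in coordinate $t$ is at most $\nu|e^*(t)|+1/2$, which gives the stated bounds. $\blacksquare$

If every word in $\mathbb F_p^n$ is within maximum error $\tau$ of the code, then $p^k(2\tau+1)^n\ge p^n$. Thus
$$2\tau+1\ge p^{1-R}. \tag{13}$$
The maximum error in the second row therefore has optimal order for $n=p$ and $k=(p+1)/2$.

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $k>(p-1)/6$, and suppose that each of $S_1,\dots,S_n\subseteq\mathbb F_p$ contains at least $Cp\sqrt{\log\log p/\log p}$ cyclically consecutive residues. Then one can find in deterministic polynomial time an $f\in\mathcal F(k,p)$ with $f(\alpha_j)\in S_j$ for every $j$. If $k>(p-1)/2$, then $C\sqrt p$ consecutive residues suffice.*

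*Proof.* Apply Theorem 4 to the midpoints of the intervals. $\blacksquare$

In particular, intervals of any fixed positive density qualify once $p$ is large. To solve the syndrome form $\mathrm{ISIS}_\infty$, choose any word $y$ with the prescribed syndrome, apply Theorem 4, and output $y-\mathrm{RS}(f_2)$.

For $k>(p-1)/2$ there is also a simple randomized version with explicit constants. Compute $x=Q^{\mathsf T}y/p$, so that $Qx=\Pi y$. Round each entry of $x$ independently and without bias to a neighboring integer, obtaining $z$. Output $Qz+c'\mathbf 1$, where $c'$ is an integer nearest to the mean of $y$. By Hoeffding's inequality and a union bound, all errors are at most $\sqrt{p\ln p}+1/2$ with probability at least $1-2/p$. This is less than $p/4$ for $p>100$. Two cyclic convolutions therefore solve the instance of [4] with rate $2/3$ and density $1/2$.

## V. Covering Using CRS Codes

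### A. Covering Algorithm

For nonzero $y\in\mathbb C^n$, define
$$\delta(y):=\sqrt{1-\frac{\|y\|_1^2}{n\|y\|_2^2}}.$$
If all coordinates of $c$ have modulus one, then $|\langle y,c\rangle|\le\|y\|_1$, with equality when the phases agree. Thus $\delta(y)$ is the least chordal distance from $y$ to any constant-modulus vector. In particular, it is a lower bound for every CRS code.

We represent an input as $y_j=|y_j|\exp(2\pi\mathrm ia_j/p)$ with $|y_j|$ and $a_j$ rational. An arbitrary input is first approximated to chordal accuracy $1/p^2$, which does not affect the bounds below.

> **Algorithm 2:** Phase-cover$(y)$
>
> **Input:** A nonzero vector $y\in\mathbb C^n$ and a CRS code over $\mathbb F_p$ with $k>(p-1)/6$
>
> **Output:** A CRS codeword
>
> 1. Set $\omega_j\leftarrow|y_j|/\|y\|_1$ for each $j$.
> 2. Compute $f_1$ from Theorem 4 for the targets $a_j$ and weights $\omega_j$, using the last applicable row of Table I.
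> 3. Return $\mathrm{CRS}(f_1)$.

**Theorem 5.** *For every input $y$, Algorithm 2 returns in deterministic polynomial time a codeword $c$ with*
$$\delta(y)^2\le d_{\rm ch}(y,c)^2\le\delta(y)^2+\begin{cases}O(1/\log p),&k>(p-1)/6,\\ O(1/p),&k>(p-1)/2,\\ O(1/(p\log p)),&k>2(p-1)/3.\end{cases}$$

*Proof.* The lower bound was noted above. Let $\theta_j:=2\pi|f_1(\alpha_j)-a_j|_p/p$ and $E:=\sum_j\omega_j\theta_j^2$. Taking real parts gives
$$|\langle y,c\rangle|\ge\sum_j|y_j|\cos\theta_j\ge\|y\|_1(1-E/2).$$
Hence $|\langle y,c\rangle|^2\ge\|y\|_1^2(1-E)$; this is trivial if $E>1$. It follows that $d_{\rm ch}(y,c)^2\le\delta(y)^2+E$. Theorem 4 gives the three bounds on $E$. $\blacksquare$

### B. Average Covering Radius and Comparison with Random Coding Bound

**Corollary 2.** *Let the input amplitudes be positive and i.i.d., with mean $\mu$ and finite variance $\sigma^2$. The phases may be arbitrary. Let $p\to\infty$.*

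1. *Suppose that the amplitude law is fixed and $k>(p-1)/6$. Then the average covering radius of the CRS code and the average distance achieved by Algorithm 2 both tend to $\sigma/\sqrt{\mu^2+\sigma^2}$.*
2. *Suppose that $n\ge p-1$, $k>(p-1)/2$, and $\sigma^2/\mu^2=o(1/p)$. Then the average distance achieved by Algorithm 2, divided by the expected average covering radius of $p^k$ independent uniformly random lines, tends to zero.*

*Proof.* In the first case, $n\ge k\to\infty$. The law of large numbers gives $\delta(y)\to\sigma/\sqrt{\mu^2+\sigma^2}$ in probability. Since $\delta(y)\le1$, its mean has the same limit. Theorem 5 proves the claim.

In the second case, $\delta(y)$ is the chordal distance between $(|y_j|)_j$ and $\mu\mathbf 1$, so $\mathbb E\delta(y)^2\le\sigma^2/\mu^2$. By Theorem 5, the average distance is $O(p^{-1/2})$. It is $o(p^{-1/2})$ if $k>2(p-1)/3$.

A uniformly random line lies within distance $t\le1$ of a fixed line with probability $t^{2n-2}$ [1, proof of Theorem 2]. Put $t_0:=p^{-k/(2n-2)}$. By the union bound, the expected distance to the random code is at least
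$$\int_0^{t_0}(1-p^kt^{2n-2})\,dt\ge t_0/2=\Omega(p^{-R/2}).$$
This is always $\Omega(p^{-1/2})$, and it is $\Omega(p^{-1/3})$ if $k\le2(p-1)/3$. The ratio tends to zero in both ranges. $\blacksquare$

For Rayleigh amplitudes, the limit in the first part is $\sqrt{1-\pi/4}\approx0.463$. In comparison, (1) is about $0.955$ at $R=2/3$ and does not apply at $R=1/6$. The second part includes the regime $\mu=n$, $\sigma=1$, $k=n-1$, with $n=p-1$, where the ratio of the bounds in [1] tends to two. As in [1], this comparison uses random lines that are uniform on the whole Grassmann space and are not adapted to the source.

### C. Comparison with Hamming-Based Covering

A better Hamming decoder would not give vanishing distortion. Call a possibly randomized map $D:\mathbb F_p^n\to\mathcal F(k,p)$ *scale-equivariant* if $D(\beta u)$ and $\beta D(u)$ have the same distribution for all $u$ and all $\beta\in\mathbb F_p^\times$.

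Scaling preserves Hamming distance. The puncturing algorithm of [1] therefore has this property with a bounded-distance, complete list, or nearest-codeword decoder, provided that ties are broken uniformly.

**Theorem 6.** *Let $y\in\mathbb C^n$ have unit amplitudes and independent uniform phases. Let $u\in\mathbb F_p^n$ be obtained by rounding each phase to the nearest $p$-th root of unity. For every scale-equivariant $D$,*
$$\mathbb E\,d_{\rm ch}\big(y,\mathrm{CRS}(D(u))\big)\ge1-R-\frac1{\log p}-\frac\pi p.$$

*Proof.* The word $u$ is uniform. Let $A(u)\ge k$ be its largest number of agreements with an RS codeword. On a fixed set $S$ of at least $k$ coordinates, $u$ agrees with some codeword with probability $p^{k-|S|}$. Summing over $S$ gives $\mathbb Ep^{A(u)-k}\le2^n$. By Jensen's inequality,
$$\mathbb EA(u)\le k+n/\log p.$$

Put $b:=u-\mathrm{RS}(D(u))$. Since the code contains the constants, no value occurs in $b$ more than $A(u)$ times. Also, $\beta b$ has the same distribution as $b$ for every $\beta\ne0$. The average of $\chi(\beta x)$ over $\beta\ne0$ is $1$ for $x=0$ and is negative otherwise. Hence
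$$\mathbb E\Big|\sum_j\chi(b_j)\Big|^2\le\mathbb E\,\#\{(j,j'):b_j=b_{j'}\}\le n\,\mathbb EA(u).$$

The expected squared distance between $(\chi(u_j))_j$ and $\mathrm{CRS}(D(u))$ is thus at least $1-R-1/\log p$. Chordal distance is at most one, so the same lower bound holds without the square. Finally, $y$ is within distance $\pi/p$ of $(\chi(u_j))_j$, and the triangle inequality completes the proof. $\blacksquare$

On these inputs, at full length and rate $1/6$, such a rule has average distance at least $5/6-o(1)$. Algorithm 2 has distance $o(1)$ on every one of them.

## VI. Conclusion and Future Directions

RS codes over $\mathbb F_p$ of dimension greater than $(p-1)/6$ can efficiently approximate every target with vanishing phase error. This gives asymptotically optimal covering for the corresponding CRS codes and a classical algorithm for their interval OPI instances. The result at rate $1/6$ is asymptotic, and we have not optimized its constants or running time.

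The main open question is whether vanishing error is efficiently achievable at every positive rate. Our threshold arises as $1/2-1/3$ in Lemma 1, and we do not prove that it is necessary. Below it, the quantum algorithm of [6] still solves instances with $\rho>1-R$ that our method does not reach. At rate $1/6$, there is also a large gap between our error and the counting bound $\Omega(p^{5/6})$ in (13).

Finally, Theorem 3 uses only properties (F1)–(F3). It would be useful to find such frames for other codes, particularly RS codes whose length is much smaller than the field size.

## References

[1] S. Riasat and H. Mahdavifar, "Covering in Hamming and Grassmann spaces: New bounds and Reed–Solomon-based constructions," arXiv:2512.22911, 2025.

[2] S. A. Gooty, S. Riasat, H. Mahdavifar, and R. W. Heath Jr., "Precoding design for limited-feedback MISO systems via character-polynomial codes," in *Proc. IEEE ICC*, 2025; arXiv:2501.06178.

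[3] S. P. Jordan *et al.*, "Optimization by decoded quantum interferometry," arXiv:2408.08292, 2024.

[4] A. Chailloux and J.-P. Tillich, "Quantum advantage from soft decoders," in *Proc. ACM STOC*, 2025, pp. 738–749.

[5] A. Chailloux, "OPI × soft decoders," arXiv:2511.22691, 2025.

[6] Y. Sun and M. Wootters, "Improved local leakage resilience of Shamir secret sharing and worst-case optimal polynomial intersection," arXiv:2610.12357, 2026.

[7] S. Horinaga and T. Yamakawa, "Worst-case quantum algorithm for optimal polynomial intersection beyond decoded quantum interferometry," arXiv:2607.14650, 2026.

[8] R. Kothari, R. O'Donnell, and K. Wu, "No exponential quantum speedup for $\mathrm{SIS}^\infty$ anymore," arXiv:2510.07515, 2025.

[9] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

[10] H. Bennett and C. Peikert, "Hardness of the (approximate) shortest vector problem: A simple proof via Reed–Solomon codes," arXiv:2202.07736, 2022.

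[11] C. Bachoc and C. Batut, "Étude algorithmique de réseaux construits avec la forme trace," *Experimental Mathematics*, vol. 1, 1992.

[12] C. Peikert and A. Veliche Hostetler, "List decoding Reed–Solomon codes in the Lee, Euclidean, and other metrics," in *Proc. ITCS*, 2026.

[13] J. H. Silverman, *The Arithmetic of Elliptic Curves*, 2nd ed. Springer, 2009.

[14] G. Kiss, Á. Markó, Z. L. Nagy, and G. Somlai, "On polynomials of small range sum," arXiv:2311.06136, 2023.

[15] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European Journal of Combinatorics*, vol. 7, 1986.

[16] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Transactions on Information Theory*, vol. 56, 2010.

[17] N. Sommer, M. Feder, and O. Shalvi, "Finding the closest lattice point by iterative slicing," *SIAM Journal on Discrete Mathematics*, vol. 23, 2009.

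[18] T. Laarhoven, "Approximate Voronoi cells for lattices, revisited," arXiv:1907.04630, 2019.

[19] Y. Aubry and M. Perret, "A Weil theorem for singular curves," in *Arithmetic, Geometry and Coding Theory*. De Gruyter, 1996.

[20] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
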